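\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mp}{\mathcal M_{\mathrm{pred}}}
\newcommand{\Mo}{\mathcal M_{\mathrm{obl}}}
\newcommand{\wh}{\widehat\theta}
\newcommand{\wb}{\overline\theta}

\title{Data-Dependent Time-Uniform Boundaries for Discounted Least Squares: Limits and Improvements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wu26} showed that deterministic anytime boundaries for discounted least squares must reach order $\sqrt{\log T}$ by time $T$. We determine how much narrower a data-dependent confidence sequence can be at most times, in the scalar model of that paper. The sequence must be valid under drift and conditionally $R$-sub-Gaussian noise, and its width is measured on stationary $\mathcal N(\theta,\sigma^2)$ data. If the drift may react to the past, the union bound is optimal, including its constant, exactly when the fixed discount factor is at least $R/\sqrt{R^2+\sigma^2}$. We also find the sharp constants below this threshold and for drift chosen in advance. The lower bounds use environments whose observations are exactly i.i.d.\ Gaussian, although their parameters make large excursions. A known variation budget changes the answer, because the logarithm of the budget then replaces the logarithm of time. In particular, for a finite budget we give a radius that is valid forever and has bounded expectation on stationary data.
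\end{abstract}

\section{Introduction}

Discounted least squares tracks a drifting parameter by giving exponentially less weight to old observations. Its confidence sets come from a bound on the discounted noise, which sequential applications need at all times on a single event. \citet{RVC19} stated such a bound with a bounded radius. \citet{Wu26} refuted it using i.i.d.\ Gaussian observations and repaired it by a union bound over time. Wu also proved that the running envelope of every deterministic boundary has order at least $\sqrt{\log T}$.

This lower bound leaves room for a substantial improvement. A deterministic boundary does not know when the noise will be large. A boundary computed from the observations could rise during an excursion and stay low otherwise. It could also notice that the data are less noisy than was assumed. Its envelope would still be large, but a sum of confidence widths is governed by their typical size. The obstacle is that drift can cancel an excursion of the noise, which then leaves no trace in the data.

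This note determines how much can be gained. Let $s$ be the limiting standard error of the discounted mean, and let $B$ be a known, possibly infinite, bound on the total variation of the parameter. Fix a discount factor $\gamma\ge1/\sqrt2$ and let $T,B\to\infty$. On the data of Wu's counterexample, the smallest radius achievable at most times is $(1+o(1))s\sqrt{2\log N}$, with $N$ as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Validity is required for & No budget & Budget $B$\\
\midrule
drift that may react to the past & $T$ & $\min\{B/s,\,T\}$\\
drift chosen in advance & $\sqrt T$ & $\min\{B/s,\,\sqrt T\}$\\
\bottomrule
\end{tabular}
\end{center}
The union bound corresponds to $N=T$. In the top left case, therefore, no other estimator, data-dependent radius or martingale construction improves it to first order. The right column shows that a small budget permits an unbounded improvement.

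\paragraph{Relation to prior work.}
The closest lower bounds known to us concern the largest width: that of a deterministic boundary in \citet{Wu26}, and that of an arbitrary band for independent Gaussian observations in \citet{GW08}. Both are tight only up to constants. Ours hold for arbitrary procedures at almost all times, and we match their constants over the conditionally sub-Gaussian class. \Cref{sec:related} gives further comparisons and credits the tools we borrow.

\paragraph{Organization.}
\Cref{sec:background} defines the problem and states the two main theorems. \Cref{sec:lower} constructs the disguised environments and gives the lower bounds. \Cref{sec:upper} gives radii that attain them. \Cref{sec:related} discusses scope and consequences. The longer proofs are in the appendices.

\section{Background and the Optimal Radii}\label{sec:background}

\paragraph{Discounted estimation.}
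We use the scalar linear model with constant covariate,
\[
Y_t=\theta_t+\eta_t .
\]
Here $(\mathcal F_t)_{t\ge0}$ is a filtration, $\theta_t$ is $\mathcal F_{t-1}$-measurable, $\eta_t$ is $\mathcal F_t$-measurable, and $\E[e^{x\eta_t}\mid\mathcal F_{t-1}]\le e^{x^2R^2/2}$ for all real $x$. For $0<\gamma<1$, put
\[
w_t=\sum_{u=1}^t\gamma^{t-u},\quad
S_t=\sum_{u=1}^t\gamma^{t-u}\eta_u,\quad
\wh_t=\frac1{w_t}\sum_{u=1}^t\gamma^{t-u}Y_u,\quad
\wb_t=\frac1{w_t}\sum_{u=1}^t\gamma^{t-u}\theta_u .
\]
The target $\wb_t$ is the unregularized form of the surrogate parameter of \citet{RVC19}. The error $\Delta_t=\wh_t-\wb_t=S_t/w_t$ is $s_t$-sub-Gaussian, where
\[
v=\frac1{1-\gamma^2},\qquad s=R\sqrt{\frac{1-\gamma}{1+\gamma}},\qquad s_t=\frac{R\sqrt v}{w_t}=\frac{s}{1-\gamma^t}.
\]
The self-normalizer is deterministic in this model, so a boundary for the self-normalized process is a rescaled radius for $\Delta_t$. With ridge parameter $\lambda$, Wu's correction is a radius asymptotic to $\sqrt{1+\lambda/v}\;s\sqrt{2\log t}$.

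\paragraph{Two classes of drift.}
For $B\in[0,\infty]$, the \emph{predictable} class $\Mp(B)$ consists of all environments above with $\sum_{t\ge1}|\theta_{t+1}-\theta_t|\le B$ almost surely. This is the variation budget of \citet{BGZ14}. The \emph{oblivious} class $\Mo(B)$ is the subclass in which the whole path $(\theta_t)$ is $\mathcal F_0$-measurable.

\paragraph{Data-dependent intervals.}
A confidence sequence consists of intervals $I_t=[L_t,U_t]$ whose endpoints, possibly infinite, are functions of $Y_1,\dots,Y_t$. It is \emph{valid} for a class up to time $T$ if
\[
\PP(\wb_t\in I_t\text{ for all }t\le T)\ge1-\delta
\]
in every environment of the class. We measure its width under the law $\PP_{\theta,\sigma}$ of i.i.d.\ $\mathcal N(\theta,\sigma^2)$ observations, where $0<\sigma\le R$. Wu's counterexample is $\PP_{0,R}$.

Throughout, $\delta\in(0,1)$, $R$ and $\sigma$ are fixed and $T\to\infty$. The budget and the procedure may depend on $T$. A radius $\rho=\rho_T$ is \emph{necessary} if, for every $\eps\in(0,1)$, all valid sequences satisfy
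\[
\liminf_{T\to\infty}\PP_{0,\sigma}\Bigl([-(1-\eps)\rho,(1-\eps)\rho]\subseteq I_t\text{ for all but at most $\eps T$ times }t\le T\Bigr)\ge1-\delta .
\]
It is \emph{sufficient} if, for every $\eps\in(0,1)$, there are valid sequences $I_t=[\wh_t-r_t,\wh_t+r_t]$ with
\[
\inf_\theta\PP_{\theta,\sigma}\bigl(r_t\le(1+\eps)\rho\text{ for all but at most $\eps T$ times }t\le T\bigr)\longrightarrow1 .
\]
It is \emph{optimal} if it is both. Thus the lower bounds allow any center, while the upper bounds are boundaries for $S_t$ itself.

\paragraph{Main results.}
Write
\[
m=B/s,\qquad n=T(1-\gamma),\qquad \gamma_*=\frac{R}{\sqrt{R^2+\sigma^2}} .
\]
The number $m$ is the budget in standard errors, and $n$ is the horizon in memory lengths. The first theorem concerns the regime of Wu's lower bound.

\begin{theorem}[Fixed discount factor]\label{thm:fixed}
Fix $\gamma\in(0,1)$ and let $m\to\infty$, with $m=\infty$ allowed.
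\begin{enumerate}
\item[(a)] The radius $s\sqrt{2\log\min\{m,T^{1-\gamma_*^2}\}}$ is optimal for $\Mo(B)$.
\item[(b)] If $\gamma\ge\gamma_*$, the radius $s\sqrt{2\log\min\{m,T\}}$ is optimal for $\Mp(B)$.
\item[(c)] If $\gamma<\gamma_*$, the radius $\kappa s\sqrt{2\log T}$ is optimal for $\Mp(\infty)$, where
\[
\kappa=\frac{\sqrt{(1-\gamma_*^2)(1-\gamma^2)}}{1-\gamma_*\gamma}<1 .
\]
\end{enumerate}
\end{theorem}

The table in the introduction is the case $\sigma=R$. Note that the radius in (b) is proportional to the assumed noise level $R$ and does not involve the observed level $\sigma$. For example, with $\gamma=0.99$, data of standard deviation $R/7$ allow no asymptotic gain at all.

\begin{theorem}[Horizon-dependent discount factor]\label{thm:vary}
Let $\sigma=R$, and let $\gamma$ and $B$ depend on $T$ so that $m,n\to\infty$.
\begin{enumerate}
\item[(a)] For both classes, $s\sqrt{2\log\min\{m,n\}}$ is sufficient and $s\sqrt{2\log\min\{m,n^{1/4}\}}$ is necessary. These radii differ by a factor of at most two, and coincide when $m\le n^{1/4}$.
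\item[(b)] If $\gamma\to1$ and $B/n\to\infty$, then $s\sqrt{2\log n}$ is optimal for $\Mp(B)$.
\end{enumerate}
\end{theorem}

By scaling, we take $R=1$ from now on.

\section{Disguised Drift and Lower Bounds for Data-Dependent Intervals}\label{sec:lower}

We first build a short block of observations that is exactly Gaussian but may hide a burst of drift. We then plant such blocks at random times. A procedure that is narrow on a positive fraction of times is likely to be narrow at the end of some hidden burst.

\subsection{A block with exactly Gaussian observations}

Let $Z\sim\mathcal N(0,\sigma^2)$ have density $\varphi$. Fix $b\ge1$, levels $a_1,\dots,a_K>b$, and $\beta\in(0,1)$. At time zero, draw independent variables $\xi_k$, each distributed as $Z$ given $|Z|\ge a_k$. Define
\[
q_k=\PP(|Z|\ge a_k),\quad c_b=\PP(|Z|\le b),\quad
\omega(y)=e^{-(|y|+b)^2/2},\quad \overline\omega_k=\E\,\omega(\xi_k).
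\]
Also at time zero, and independently, declare the block \emph{active} with probability $\beta$ and \emph{idle} otherwise. An idle block stays idle. Under the \emph{persistent rule}, an active block stays active, and we set $\psi\equiv1$. Under the \emph{stopping rule}, it becomes idle after its first observation outside $[-b,b]$, and we set $\psi(y)=\mathbf 1\{|y|\le b\}$.

At an active step $k$, let $Y_k=\xi_k$ with probability $1-\omega(\xi_k)$. Otherwise draw $Y_k$ from the law of $Z$ given $|Z|\le b$. The parameter is the conditional mean, $\theta_k=(1-\omega(\xi_k))\xi_k$. After averaging over $\xi_k$, the observation has density $f_k\varphi$, where
\[
f_k(y)=\frac{1-\omega(y)}{q_k}\mathbf 1\{|y|\ge a_k\}+\frac{\overline\omega_k}{c_b}\mathbf 1\{|y|\le b\}.
\]
At an idle step, let $\theta_k=0$ and draw $Y_k$ from the density
\begin{equation}\label{eq:idle}
\frac{1-\beta_kf_k(y)}{1-\beta_k}\,\varphi(y),\qquad\text{where}\quad
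\beta_k=\beta\prod_{j<k}f_j(Y_j)\psi(Y_j).
\end{equation}
The filtration is generated by the time-zero variables and the observations.

\begin{proposition}[Exact disguise]\label{prop:block}
Suppose $\beta_k\le q_k$ for every $k$ and every history. Then the block is well defined, its noise is conditionally $1$-sub-Gaussian, and $Y_1,\dots,Y_K$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. The drift is oblivious under the persistent rule and predictable under the stopping rule.

Let $E^\pm$ be the event that the block starts active, all $\xi_k$ have sign $\pm$, and all $|Y_k|\le b$. Then
\begin{equation}\label{eq:post}
\PP(E^\pm\mid Y=y)=\beta\prod_{k=1}^K\frac{\overline\omega_k}{2c_b}\qquad\text{for }y\in[-b,b]^K .
\end{equation}
\end{proposition}

The proof is in \cref{app:block}. The active steps produce too many outliers, and the idle steps remove exactly that excess. Removing outliers does not harm the sub-Gaussian property.

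\subsection{Lower bounds for a fixed discount factor}

\begin{proposition}\label{prop:lower}
The three radii in \cref{thm:fixed} are necessary.
\end{proposition}

The proof is in \cref{app:lower}; the following count explains the constants. The noise cancels a parameter of size $a$ with probability about $e^{-a^2/2}$. Each failure to cancel appears as an outlier, and Gaussian data have room for about $Te^{-a^2/(2\sigma^2)}$ such outliers. An oblivious environment commits to the whole burst, so it can hide one only if $(1+\sigma^{-2})\sum_ka_k^2\lesssim2\log T$.

A predictable environment can begin with small values and abandon the burst as soon as it shows. Few attempts survive to the large values, so few large outliers appear. This works as long as the levels grow by a factor of at most $1/\gamma_*$ per step. The burst that moves $\wb_t$ most for a given $\sum_ka_k^2$ grows by $1/\gamma$ per step. Comparing the two rates gives the threshold.

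\subsection{Lower bounds for long memory}

\begin{proposition}\label{prop:lowervary}
The necessity statements in \cref{thm:vary} hold.
\end{proposition}

Part (a) plants a few small bumps in Gaussian noise. Part (b) uses a second exact disguise. Let $W_0,\zeta_1,\zeta_2,\dots$ be independent standard normal variables, let $c=\sqrt{1-\gamma^2}$, and set
\begin{equation}\label{eq:allpass}
\theta_t=-cW_{t-1},\qquad \eta_t=\gamma\zeta_t,\qquad W_t=\gamma W_{t-1}+c\zeta_t .
\end{equation}
The map $(W_{t-1},\zeta_t)\mapsto(W_t,Y_t)$ is a rotation. By induction, $Y_1,\dots,Y_t,W_t$ are independent standard normal variables. On the other hand,
\begin{equation}\label{eq:allpasserr}
\Delta_t=\gamma s_t(W_t-\gamma^tW_0).
\end{equation}
Apart from a transient term, the current error is thus independent of everything observed so far. \Cref{app:lowervary} completes both arguments.

\section{Radii That Attain the Lower Bounds}\label{sec:upper}

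\subsection{A deterministic boundary}

We start with a routine blocking argument. It uses Ville's inequality: a nonnegative supermartingale started at one ever reaches $z>0$ with probability at most $1/z$.

\begin{lemma}\label{lem:det}
For every integer $M\ge1$ and every $x\ge2$,
\[
\PP\Bigl(\max_{t\le M}|S_t|>x\sqrt v\Bigr)\le\Psi(M,x):=2e\bigl(1+M(1-\gamma)x^2\bigr)e^{-x^2/2}.
\]
\end{lemma}
\begin{proof}
Cut $\{1,\dots,M\}$ into at most $1+M(1-\gamma)x^2$ intervals, each with at most $H=1+\lfloor1/((1-\gamma)x^2)\rfloor$ elements. For an interval ending at $u$, the martingale $(\gamma^{u-t}S_t)_{t\le u}$ has total variance proxy at most $v$. A crossing in the interval makes its absolute value exceed $\gamma^{H-1}x\sqrt v$. By Ville's inequality this has probability at most $2\exp(-\gamma^{2(H-1)}x^2/2)$. Finally, $\gamma^{2(H-1)}\ge1-2/x^2$.
\end{proof}

When $n\to\infty$, we have $s_t/s\to1$ uniformly over $t\ge\eps T/2$. Taking $x^2=2(1+\eps)\log n$ shows that $s\sqrt{2\log n}$ is always sufficient.

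\subsection{Replacing time by the variation budget}

For $B<\infty$, put $J=\lfloor B/s\rfloor+1$ and $\ell=\lceil2s^{-2}\log(4J/\delta)\rceil$. Let $x\ge2$ be the smallest number with $\Psi(2\ell,x)\le\delta/(2J)$. Write $\overline Y_{a:u}$ for the ordinary average of $Y_a,\dots,Y_u$. Set $D_u=0$ for $u<\ell$, and otherwise
\[
D_u=4s+\max_{1\le a\le u-\ell+1}|\wh_u-\overline Y_{a:u}| .
\]
The radius is
\begin{equation}\label{eq:budget}
r_t=\frac{s_tx}{1-\gamma^\ell}+\max_{u\le t}\gamma^{t-u}D_u .
\end{equation}
It uses no horizon and allocates no confidence over time.

\begin{proposition}[An anytime radius with bounded mean]\label{prop:budget}
In every environment of $\Mp(B)$,
\[
\PP(|\Delta_t|\le r_t\text{ for all }t\ge1)\ge1-\delta .
\]
For a universal constant $C$, the first term of \eqref{eq:budget} is at most $s_t(\sqrt{2\log(J/\delta)}+C)$. If the parameter is constant and the noise is i.i.d., the second term has expectation at most $Cs$ for every $t$.
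\end{proposition}

The proof is in \cref{app:budget}. The parameter can move by a standard error only about $J$ times. Long after a move, an ordinary average locates the parameter, so the error of $\wh_t$ is visible in the data. A union bound is needed only just after the moves. This is consistent with Wu's counterexample, since $r_t$ has rare spikes of unbounded height. By Markov's inequality, the proposition shows that $s\sqrt{2\log m}$ is sufficient whenever $m$ is finite and $m,n\to\infty$.

\subsection{Using the observed outliers}

\begin{proposition}\label{prop:count}
Fix $\gamma$. The radius $s\sqrt{2(1-\gamma_*^2)\log T}$ is sufficient for $\Mo(\infty)$. If $\gamma<\gamma_*$, the radius $\kappa s\sqrt{2\log T}$ is sufficient for $\Mp(\infty)$.
\end{proposition}

The proof is in \cref{app:count}. A large parameter usually produces a large observation, so the observed outliers limit the number of chances that the noise has had to cancel one. Both radii use $\sigma$ for tuning only, and are valid whatever value is supplied.

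\begin{proof}[Proof of \cref{thm:fixed,thm:vary}]
Necessity is \cref{prop:lower,prop:lowervary}. For sufficiency, use for each $T$ whichever applicable procedure from \cref{lem:det}, \cref{prop:budget} and \cref{prop:count} has the smallest asserted radius. For fixed $\gamma$, note that $\log n\sim\log T$.
\end{proof}

\section{Related Work and Downstream Consequences}\label{sec:related}

\subsection{Scope of the results}

The lower bounds apply to any procedure for discounted linear regression whose guarantee includes the constant scalar design. For instance, take the tuning $\gamma=1-(B/T)^{2/3}$ of \citet{RVC19}, with $1\le B\le T/2$. Then $m\asymp n\ge T^{1/3}$. By \cref{thm:vary}(a), the factor $\sqrt{\log T}$ is needed at most times, even for data-dependent intervals and oblivious drift. Since endpoints may be infinite, the same holds for one-sided guarantees such as a safety margin. These statements concern coverage and do not imply regret lower bounds.

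The parameters used for \cref{thm:fixed} grow with $T$. This is unavoidable for fixed $\gamma$, because a known bound on $|\theta_t|$ would itself be a bounded confidence interval. The parameters used for \cref{thm:vary} are $O(s\sqrt{\log T})$ with probability tending to one, so they vanish when $1-\gamma$ is polynomially small.

Our upper bounds are proved only for the constant design, and \cref{prop:count} uses the horizon. We do not determine the exact constant for predictable drift with $\gamma<\gamma_*$ and an intermediate budget. Nor do we close the remaining gap in \cref{thm:vary}(a).

\subsection{Earlier results and borrowed tools}

\paragraph{Confidence bands and sequences.}
Limits on random-width intervals go back to \citet{Low97}. For $T$ independent Gaussian observations, \citet[Theorem 2]{GW08} show that the expected maximal width of an honest band has order at least $\sqrt{\log T}$. \citet{HRMS21} give variance-adaptive confidence sequences for undiscounted running means of bounded observations. \citet{NBP26} give bootstrap bands for smoothed trends. The idea of correcting only for targets that the data leave plausible, which underlies \cref{prop:count}, appears for selective inference in \citet{ZF22}.

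\paragraph{Hiding a signal.}
The second-moment calculation for sparse Gaussian mixtures, used for \cref{thm:vary}(a), is that of \citet{Ing97}; see also \citet{DJ04}. The recursion \eqref{eq:allpass} is the classical first-order all-pass filter. A drift that leaves the law of the observations unchanged is also familiar from the insider-trading model of \citet{Kyle85}. The choice \eqref{eq:idle} splits a fixed law into posteriors, as in \citet{AM95}. The additional task here is to keep every component conditionally sub-Gaussian while hiding the largest possible burst.

\small
\begin{thebibliography}{99}
\bibitem[Aumann and Maschler(1995)]{AM95} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Berend and Kontorovich(2013)]{BK13} D.~Berend and A.~Kontorovich. On the concentration of the missing mass. \emph{Electron. Commun. Probab.}, 18, 2013.
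\bibitem[Besbes et~al.(2014)]{BGZ14} O.~Besbes, Y.~Gur, and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In \emph{NeurIPS}, 2014.
\bibitem[Donoho and Jin(2004)]{DJ04} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Genovese and Wasserman(2008)]{GW08} C.~Genovese and L.~Wasserman. Adaptive confidence bands. \emph{Ann. Statist.}, 36:875--905, 2008.
\bibitem[Howard et~al.(2021)]{HRMS21} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Ingster(1997)]{Ing97} Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem[Kearns and Saul(1998)]{KS98} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{UAI}, 1998.
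\bibitem[Kyle(1985)]{Kyle85} A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53, 1985.
\bibitem[Low(1997)]{Low97} M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Nagler et~al.(2026)]{NBP26} T.~Nagler, T.~Brock, and N.~Palm. Online bootstrap inference for the trend of nonstationary time series. arXiv:2602.23911, 2026.
\bibitem[Russac et~al.(2019)]{RVC19} Y.~Russac, C.~Vernade, and O.~Capp\'e. Weighted linear bandits for non-stationary environments. In \emph{NeurIPS}, 2019.
\bibitem[Wu(2026)]{Wu26} Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643, 2026.
\bibitem[Zrnic and Fithian(2022)]{ZF22} T.~Zrnic and W.~Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.
\end{thebibliography}
\normalsize

\appendix

\section{Proofs for \cref{sec:lower}}

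We repeatedly use two facts about the weights in $\wb_t$. Time $t-j$ has weight at least $(1-\gamma)\gamma^j$, and the times up to $t-K$ have total weight at most $\gamma^K$.

\subsection{Proof of \cref{prop:block}}\label{app:block}

Since $\sigma\le1\le b<a_k$, we have $q_k<1/3$, $c_b>2/3$, and $\omega(y)\le e^{-2}$ for $|y|\ge a_k$. Hence
\begin{equation}\label{eq:cross}
f_k(y)\le1\quad(|y|<a_k),\qquad 1\le f_k(y)\le1/q_k\quad(|y|\ge a_k).
\end{equation}
In particular, $\beta_k\le q_k$ makes \eqref{eq:idle} a probability density.

\paragraph{Law of the observations.}
We claim that, given $Y_1,\dots,Y_{k-1}$, step $k$ is active with probability $\beta_k$. This holds for $k=1$. Assume it for $k$. The variable $\xi_k$ is independent of the earlier observations and of the activity at step $k$. The conditional density of $Y_k$ is therefore
\[
\beta_kf_k\varphi+(1-\beta_kf_k)\varphi=\varphi .
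\]
By Bayes' rule, step $k$ was active with probability $\beta_kf_k(Y_k)$ given $Y_1,\dots,Y_k$. Multiplying by $\psi(Y_k)$ gives the claim for $k+1$. Thus the observations are i.i.d.\ with density $\varphi$.

On $[-b,b]^K$, under either rule, the joint density of $E^\pm$ and $Y$ is $\beta\prod_k\overline\omega_k\varphi(y_k)/(2c_b)$. Dividing by $\prod_k\varphi(y_k)$ gives \eqref{eq:post}.

\paragraph{Noise at an idle step.}
By \eqref{eq:cross},
\[
\int(f_k(y)-1)\bigl(\cosh(xy)-\cosh(xa_k)\bigr)\varphi(y)\,dy\ge0 .
\]
Since $\int f_k\varphi=1$, this says that $\int\cosh(xy)f_k(y)\varphi(y)\,dy\ge e^{\sigma^2x^2/2}$. The density \eqref{eq:idle} is symmetric, so its moment generating function is at most $e^{\sigma^2x^2/2}\le e^{x^2/2}$.

\paragraph{Noise at an active step.}
We use the inequality of \citet{KS98}, proved in full by \citet{BK13}: for $0<p<1/2$, a centered Bernoulli$(p)$ variable is sub-Gaussian with variance proxy
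\[
\frac{1-2p}{2\log((1-p)/p)} .
\]
For $p\le1/e$ this is at most $1/(2\log(1/p))$, because $-\log(1-p)\le2p\log(1/p)$.

By symmetry, suppose $\xi_k=\xi>0$. Then $Y_k$ lies in $[-b,\xi]$ and has mean $(1-\omega(\xi))\xi$. By convexity, its moment generating function is at most that of the law on $\{-b,\xi\}$ with the same mean. That law gives mass $p=\omega(\xi)\xi/(\xi+b)\le\omega(\xi)$ to $-b$. So $\eta_k$ has variance proxy at most $(\xi+b)^2/(2\log(1/\omega(\xi)))=1$. \qed

\subsection{Planting blocks at random times}

Consider any block of length $K$. At time zero, mark each $t\le T$ independently with probability $1/(2K)$. Let $\mathcal T$ be the set of marked $t\ge K$ whose $K-1$ predecessors are unmarked. The intervals $\{t-K+1,\dots,t\}$, $t\in\mathcal T$, are disjoint. Run an independent copy of the block on each of them. At all other times use $\theta_t=0$ and independent $\mathcal N(0,\sigma^2)$ noise. Call the resulting environment $\QQ$. Its $\mathcal F_0$ contains $\mathcal T$ and the time-zero variables of all blocks.

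\begin{lemma}\label{lem:plant}
Let $T/K\to\infty$. Suppose there are numbers $h,p>0$, a set $\mathcal G\subseteq\mathbb R^K$, block events $E^\pm$, and an event $\Omega_0\in\mathcal F_0$, all depending on $T$, with these properties.
\begin{enumerate}
\item[(i)] The $\chi^2$-divergence of the block's observations from $\mathcal N(0,\sigma^2I_K)$ is $o(K/T)$.
\item[(ii)] The $\mathcal N(0,\sigma^2I_K)$-probability of $\mathcal G$ tends to one. For $y\in\mathcal G$, both $E^+$ and $E^-$ have probability at least $p$ given $Y=y$. Also, $pT/K\to\infty$.
\item[(iii)] $\QQ(\Omega_0)\to1$, and $\QQ(\cdot\mid\Omega_0)$ belongs to a class $\mathcal M$. On $\Omega_0$, we have $\pm\wb_t\ge h$ whenever $E^\pm$ occurs in a block ending at $t$.
\end{enumerate}
Then, for every $\eps>0$, all sequences valid for $\mathcal M$ satisfy
\[
\limsup_{T\to\infty}\PP_{0,\sigma}\bigl(\#\{t\le T:[-h,h]\not\subseteq I_t\}>\eps T\bigr)\le\delta .
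\]
\end{lemma}

\begin{proof}
Let $F$ be the event in the conclusion. Let $\mathcal D$ be the set of $t\in[K,T]$ with $[-h,h]\not\subseteq I_t$ and $(Y_{t-K+1},\dots,Y_t)\in\mathcal G$.

First let $Y\sim\PP_{0,\sigma}$ be independent of $\mathcal T$. By (ii) and Markov's inequality, $F$ implies $|\mathcal D|\ge\eps T/2$ outside an event of probability $o(1)$. Each $t\in[K,T]$ belongs to $\mathcal T$ with probability at least $1/(4K)$. Two such membership events are either disjoint or independent. Given $Y$, the variance of $|\mathcal D\cap\mathcal T|$ is therefore at most its mean. By Chebyshev's inequality, the event
\begin{equation}\label{eq:many}
|\mathcal D\cap\mathcal T|\ge\eps T/(16K)
\end{equation}
has probability at least $\PP_{0,\sigma}(F)-o(1)$.

There are at most $T/K$ blocks, and $1+\chi^2$ is multiplicative over products. By (i), the law of $(\mathcal T,Y)$ under $\QQ$ is within $o(1)$ of the product law in total variation. So the same bound for \eqref{eq:many} holds under $\QQ$.

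For $t\in\mathcal D\cap\mathcal T$, select $E^+$ if $U_t<h$. Otherwise $L_t>-h$, and we select $E^-$. The blocks are independent given $(\mathcal T,Y)$. On \eqref{eq:many}, some selected event therefore occurs with conditional probability at least $1-\exp(-p\eps T/(16K))\to1$. On $\Omega_0$ this gives $\wb_t\notin I_t$. Hence coverage fails under $\QQ$ with probability at least $\PP_{0,\sigma}(F)-o(1)$. Validity bounds this probability by $\delta+\QQ(\Omega_0^c)$.
\end{proof}

\subsection{Proof of \cref{prop:lower}}\label{app:lower}

Fix $\eps\in(0,1)$. In case (a), use the persistent rule with $g=\gamma$ and $N=\min\{m,T^{1-\gamma_*^2}\}$. In cases (b) and (c), use the stopping rule with $g=\max\{\gamma,\gamma_*\}$ and $N=\min\{m,T\}$. In all cases the claimed radius is
\[
\rho=(1-\gamma)\frac{\sqrt{1-g^2}}{1-g\gamma}\sqrt{2\log N}.
\]
Let $K$ be a large constant depending on $\eps,\gamma,\sigma$, and put
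\[
A=\sqrt{2(1-\eps)\log N},\quad a_k=A\sqrt{1-g^2}\,g^{K-k},\quad b=\sqrt A,\quad \beta=\frac{N^{1-\eps/2}}{T}.
\]
Then $\sum_ka_k^2\le A^2$, and $1\le b<a_1$ for large $T$. We have $\PP(|\xi_k|>a_k+x)\le e^{-x^2/2}$ for $x\ge0$, so $\omega(a_k+2)/2\le\overline\omega_k\le\omega(a_k)$. Together with the Gaussian tail estimate, this gives
\[
q_k=N^{o(1)}e^{-a_k^2/(2\sigma^2)},\qquad \overline\omega_k=N^{o(1)}e^{-a_k^2/2}.
\]

\paragraph{The block is well defined.}
In case (a), $N^{1+1/\sigma^2}\le T$. By \eqref{eq:cross},
\[
\frac{\beta_k}{q_k}\le\frac{\beta}{q_1\cdots q_K}\le\frac{N^{1-\eps/2+(1-\eps)/\sigma^2+o(1)}}{T}\longrightarrow0 .
\]
In cases (b) and (c), $g\ge\gamma_*$ gives $a_{j+1}^2-a_j^2=(g^{-2}-1)a_j^2\le\sigma^2a_j^2$. Summing over $j<k$ yields $a_k^2-\sigma^2\sum_{j<k}a_j^2\le a_1^2$. Since $f_j\psi\le\overline\omega_j/c_b$,
\[
\frac{\beta_k}{q_k}\le\beta N^{o(1)}\exp\Bigl(\frac{a_k^2}{2\sigma^2}-\sum_{j<k}\frac{a_j^2}2\Bigr)\le\beta N^{o(1)}e^{a_1^2/(2\sigma^2)} .
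\]
If $g^{2K-2}\le\eps\sigma^2/4$, this is at most $N^{1-\eps/4+o(1)}/T\to0$. So \cref{prop:block} applies for large $T$.

\paragraph{The conditions of \cref{lem:plant}.}
The divergence in (i) is zero. For (ii), take $\mathcal G=[-b,b]^K$. By \eqref{eq:post}, we may take $p=\beta N^{-(1-\eps)-o(1)}=N^{\eps/2-o(1)}/T$.

For (iii), put $\Lambda=2\sqrt{2\log N}$. Let $\Omega_0$ be the event that at most $N^{1-\eps/4}$ blocks start active and that all their $|\xi_k|$ are at most $\Lambda$. The expected number of active blocks is at most $N^{1-\eps/2}$, and $\PP(|\xi_k|>\Lambda)\le1/N$. Thus
\[
\QQ(\Omega_0^c)\le N^{-\eps/4}+KN^{-\eps/2}\longrightarrow0 .
\]
On $\Omega_0$, the total variation of the parameter is at most $2K\Lambda N^{1-\eps/4}\le sN\le B$ for large $T$. Conditioning on an event of $\mathcal F_0$ preserves the noise assumption, so $\QQ(\cdot\mid\Omega_0)$ lies in the required class.

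Finally, suppose that $\Omega_0$ holds and $E^\pm$ occurs in a block ending at $t$. At step $k$ of that block, the parameter has sign $\pm$ and absolute value at least $(1-\omega(a_1))a_k$. Therefore
\[
\pm\wb_t\ge(1-o(1))(1-\gamma)\sum_{k=1}^K\gamma^{K-k}a_k-\gamma^K\Lambda
=(1-o(1))\sqrt{1-\eps}\,\bigl(1-(g\gamma)^K\bigr)\rho-\gamma^K\Lambda .
\]
The ratio $\Lambda/\rho$ does not depend on $K$ or $T$, and $\sqrt{1-\eps}>1-\eps$. For large $K$, the right side is thus eventually at least $h=(1-\eps)\rho$. \Cref{lem:plant} finishes the proof. \qed

\subsection{Proof of \cref{prop:lowervary}}\label{app:lowervary}

Here $\sigma=1$. Fix $\eps\in(0,1)$ and let $K=\lceil C/(1-\gamma)\rceil$, where $C\ge1$ is a large constant depending on $\eps$. Then $\gamma^K\le e^{-C}$ and $n/(C+1)\le T/K\le n$.

\paragraph{Part (a).}
Put $N=\min\{m,n^{1/4}\}$ and
\[
A=\sqrt{2(1-\eps)\log N},\qquad a_k=A\sqrt{1-\gamma^2}\,\gamma^{K-k},\qquad \beta=N^{1-\eps/2}/n .
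\]
The vector $a=(a_k)$ satisfies $A^2/2\le\|a\|^2\le A^2$ and $a_K\le2As$. Use a block with standard Gaussian noise. Its parameter vector is $\pm a$ on events $E^\pm$ of probability $\beta/2$ each, and is zero otherwise. The likelihood ratio of its observations is
\[
1-\beta+\beta e^{-\|a\|^2/2}\cosh\langle a,y\rangle .
\]
Its $\chi^2$-divergence is $\beta^2(\cosh\|a\|^2-1)\le N^{4-3\eps}/n^2=o(1/n)$, which gives (i).

For (ii), take $\mathcal G=\{y:|\langle a,y\rangle|\le A^{3/2}\}$. For large $T$ the likelihood ratio is at most one on $\mathcal G$. We may therefore take $p=\frac\beta2e^{-A^2/2-A^{3/2}}=N^{\eps/2-o(1)}/n$.

For (iii), let $\Omega_0$ be the event that at most $N^{1-\eps/4}$ blocks are nonzero, so that $\QQ(\Omega_0^c)\le N^{-\eps/4}$. Each such block contributes variation at most $2a_K$. The total is at most $4AsN^{1-\eps/4}\le B$ for large $T$. On $E^\pm$,
\[
\pm\wb_t\ge sA(1-\gamma^{2K})-\gamma^Ka_K\ge sA(1-3e^{-C})\ge(1-\eps)s\sqrt{2\log N}
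\]
when $C$ is large. \Cref{lem:plant} gives necessity for $\Mo(B)$, and hence for $\Mp(B)$.

\paragraph{Part (b).}
Use the environment \eqref{eq:allpass}, whose observations have law $\PP_{0,1}$. Since $\E|\theta_{t+1}-\theta_t|\le c\sqrt{2(1-\gamma)}\le2(1-\gamma)$, its variation up to $T$ exceeds $B$ with probability at most $2n/B\to0$. Freeze the parameter at time $T$, or just before the budget would be exceeded if that is earlier. This gives a member of $\Mp(B)$. A valid sequence therefore fails under \eqref{eq:allpass} with probability at most $\delta+o(1)$.

Put $h=(1-\eps)s\sqrt{2\log n}$, and let $F$ be the event that $[-h,h]\not\subseteq I_t$ at more than $\eps T$ times. Let $\mathcal D$ consist of those times $t\le T$ at which, in addition, $|\wh_t|\le s(\log n)^{1/4}$. For $t\ge1/(1-\gamma)$, the standard deviation of $\wh_t$ is at most $2s$. So $F$ implies $|\mathcal D|\ge\eps T/2$ outside an event of probability $o(1)$.

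Let $\tau_1$ be the first element of $\mathcal D\cup\{T+1,T+2,\dots\}$, and let $\tau_{i+1}$ be the first element that is at least $\tau_i+K$. These are bounded stopping times of the observations. Put $M=\lfloor\eps T/(2K)\rfloor\asymp n$. If $|\mathcal D|\ge\eps T/2$, then $\tau_M\le T$. Set $\iota_i=-1$ if $\tau_i\le T$ and $U_{\tau_i}<h$, and $\iota_i=1$ otherwise.

Inverting the rotation gives $W_{t-1}=\gamma W_t-cY_t$. Hence
\[
\iota_iW_{\tau_i}=G_i+\iota_i\gamma^KW_{\tau_i+K},\qquad G_i=-\iota_i\,c\sum_{j=1}^K\gamma^{j-1}Y_{\tau_i+j}.
\]
By the strong Markov property of the i.i.d.\ observations, the $G_i$ are i.i.d.\ $\mathcal N(0,1-\gamma^{2K})$. Each $W_{\tau_i+K}$ is standard normal, because $\{\tau_i+K=t\}$ is independent of $W_t$. The usual asymptotics for $\max_iG_i$ and a union bound for $\max_i|W_{\tau_i+K}|$ now give
\[
\max_{i\le M}\iota_iW_{\tau_i}\ge(1-3e^{-C})\sqrt{2\log n}
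\]
with probability tending to one.

Choose $C$ with $3e^{-C}<\eps$. By \eqref{eq:allpasserr} and $\gamma\to1$, with probability tending to one some $i\le M$ has $\iota_i\Delta_{\tau_i}>h+s(\log n)^{1/4}$. If $\tau_i\in\mathcal D$, this gives $-\iota_i\wb_{\tau_i}>h$, so $\wb_{\tau_i}\notin I_{\tau_i}$. It follows that $\PP_{0,1}(F)\le\delta+o(1)$. \qed

\section{Proofs for \cref{sec:upper}}

\subsection{Proof of \cref{prop:budget}}\label{app:budget}

Since $s^2\le1-\gamma$, we have $\gamma^\ell\le e^{-\ell s^2}\le(\delta/(4J))^2$. In particular, $\gamma^\ell B\le s$.

\paragraph{Coverage.}
Let $\nu_1=1$ and $\nu_{i+1}=\min\{t>\nu_i:|\theta_t-\theta_{\nu_i}|>s\}$. At most $J$ of these times are finite, and each $\nu_i-1$ is a stopping time. With probability at least $1-\delta$, every finite $\nu_i$ satisfies
\begin{align}
\Bigl|\sum_{u=\nu_i}^t\eta_u\Bigr|&\le s(t-\nu_i+1)&&\text{whenever }t-\nu_i+1\ge\ell,\label{eq:long}\\
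\Bigl|\sum_{u=\nu_i}^t\gamma^{t-u}\eta_u\Bigr|&\le x\sqrt v&&\text{whenever }1\le t-\nu_i+1\le2\ell.\label{eq:short}
\end{align}
Indeed, condition on $\mathcal F_{\nu_i-1}$. Ville's inequality for $\exp\sum_{u=\nu_i}^t(\pm s\eta_u-s^2/2)$ bounds the failure probability of \eqref{eq:long} by $2e^{-\ell s^2/2}\le\delta/(2J)$. \Cref{lem:det} gives the same bound for \eqref{eq:short}.

Call $t\in[\nu_i,\nu_{i+1})$ \emph{settled} if $t-\nu_i+1\ge\ell$, and call time $0$ settled too. At a settled $t\ge1$, \eqref{eq:long} gives $|\overline Y_{\nu_i:t}-\theta_{\nu_i}|\le2s$. Also, $|\wb_t-\theta_{\nu_i}|\le s+\gamma^\ell B\le2s$. Hence $|\Delta_t|\le D_t$.

Let $\Gamma_0=S_0=0$ and $\Gamma_t=\max_{u\le t}\gamma^{t-u}w_uD_u$, so that $\gamma^{t-u}\Gamma_u\le\Gamma_t$ for $u\le t$. We prove by induction that
\begin{equation}\label{eq:ind}
|S_t|\le\Gamma_t+\frac{x\sqrt v}{1-\gamma^\ell}.
\end{equation}
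At settled times, $|S_t|\le\Gamma_t$. Let $t$ be unsettled.

Suppose $[t-\ell,t)$ contains a settled time, and let $u$ be the last one. Then $u+1$ is one of the $\nu_i$. By \eqref{eq:short}, $|S_t|\le\gamma^{t-u}|S_u|+x\sqrt v\le\Gamma_t+x\sqrt v$.

Otherwise $t-\ell$ is positive and unsettled. The start $\nu$ of its segment then satisfies $\ell<t-\nu+1<2\ell$. By \eqref{eq:short} and the induction hypothesis,
\[
|S_t|\le\gamma^{t-\nu+1}|S_{\nu-1}|+x\sqrt v\le\Gamma_t+\frac{\gamma^\ell x\sqrt v}{1-\gamma^\ell}+x\sqrt v .
\]
This proves \eqref{eq:ind}. Dividing by $w_t$ and using $w_u\le w_t$ gives $|\Delta_t|\le r_t$.

\paragraph{The first term.}
Let $y=\sqrt{2\log(J/\delta)}$. Then $\ell(1-\gamma)\le2y^2+7$, so
\[
\Psi(2\ell,y+C_0)\le2e\bigl(1+(4y^2+14)(y+C_0)^2\bigr)e^{-C_0y-C_0^2/2}\,\frac\delta J\le\frac{\delta}{2J}
\]
for a large universal $C_0$. Thus $x\le y+C_0$. Since $\gamma^\ell\le e^{-y^2}/16$, we get $x/(1-\gamma^\ell)\le y+C$.

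\paragraph{The second term.}
We may take the constant parameter to be zero. Let $H=\lfloor1/(1-\gamma)\rfloor\le\ell$. Then $\gamma^{H-1}\ge1/e$ and $\gamma^H\le e^{-1/2}$. Consider a run of at most $H$ consecutive times $u_0\le u\le u_1$ with $u_0\ge\ell$.

Doob's $L^2$ inequality for $\gamma^{u_1-u}S_u$ gives $\E\max_u|\wh_u|\le2es_\ell\le6s$. If $a\le u-\ell+1$, then $a\le u_0$ and
\[
|\overline Y_{a:u}|\le\frac{|\sum_{j=a}^{u_0}\eta_j|}{\max\{\ell,u_0-a+1\}}+\frac{|\sum_{j=u_0+1}^u\eta_j|}{\ell}.
\]
In the first fraction, apply Doob's inequality to the sums of length at most $\ell$ and to the reverse martingale of longer averages. Apply it once more to the second fraction. Each application contributes at most $2/\sqrt\ell\le2s$ to the expected maximum. Hence $\E\max_uD_u\le16s$ on the run. Cutting $[\ell,t]$ into runs backwards from $t$ gives
\[
\E\max_{u\le t}\gamma^{t-u}D_u\le16s\sum_{i\ge0}\gamma^{iH}\le41s .
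\]
This completes the proof. \qed

\subsection{Proof of \cref{prop:count}}\label{app:count}

Put $b=(\log T)^{1/4}$. With probability at least $1-2/T$,
\begin{equation}\label{eq:fallback}
|S_t|\le2\sqrt{v\log T}\qquad\text{for all }t\le T .
\end{equation}
Both procedures use the radius $2s_t\sqrt{\log T}$ whenever no other radius is specified. We show that their failure probabilities are $o(1)$ uniformly over the class. For the finitely many remaining $T$, use the whole real line.

\paragraph{Oblivious drift.}
Let $\rho=s\sqrt{2(1-\gamma_*^2)\log T}$ and $M=\lceil T^{(1+\eps)(1-\gamma_*^2)}\rceil$. Let $N_t$ count the times $u\le t$ with $|\wh_u-Y_1|>\rho$. While $N_t<M$, use
\[
r_t=\max\Bigl\{|\wh_t-Y_1|+\rho+3b,\ s_t\sqrt{2(1+\eps)\log M}\Bigr\}.
\]
The set $\mathcal A=\{t\le T:|\wb_t-\theta_1|>\rho+2b\}$ is $\mathcal F_0$-measurable. Let $\mathcal A'$ consist of its first $2M$ elements, or all of them if there are fewer. Condition on $\mathcal F_0$. By the sub-Gaussian tail bound, Markov's inequality and a union bound, the following hold with probability $1-o(1)$:
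\begin{itemize}
\item $|\eta_1|\le b$;
\item fewer than $M$ times $t\in\mathcal A'$ have $|\Delta_t|>b$;
\item all $t\in\mathcal A'$ have $|\Delta_t|\le s_t\sqrt{2(1+\eps)\log M}$.
\end{itemize}
On this event, the first term of $r_t$ covers $t\notin\mathcal A$ and the second covers $t\in\mathcal A'$. If $t\in\mathcal A\setminus\mathcal A'$, then at least $M$ elements of $\mathcal A'$ are counted in $N_t$. In that case the radius from \eqref{eq:fallback} is in use. This proves validity.

Under $\PP_{\theta,\sigma}$, the error $\Delta_u$ is $\sigma s_u$-sub-Gaussian. On $\{|\eta_1|\le b\}$, we have $N_T\le\#\{u\le T:|\Delta_u|>\rho-b\}$. The last count has mean at most
\[
\log T+T^{1-(1-\gamma_*^2)/\sigma^2+o(1)}=T^{1-\gamma_*^2+o(1)}=o(M).
\]
Also, $\E|\wh_t-Y_1|\le2$. With probability tending to one, $r_t\le(1+2\eps)\rho$ at all but $o(T)$ times. Since $\eps$ is arbitrary, $\rho$ is sufficient.

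\paragraph{Predictable drift with $\gamma<\gamma_*$.}
Fix $\alpha\in(0,1/2)$ and an integer $K\ge1$. For $u\ge2$, put $Y'_u=Y_u-Y_1$ and $\theta'_u=\theta_u-Y_1$; the latter is predictable. Let $\phi(y)=\min\{e^{\alpha y^2/\sigma^2},T\}$. Let $\tau$ be the first $t\le T$ with $\sum_{u=2}^t\phi(|Y'_u|+2)>T\log T$, and set $\tau=T$ if there is none.

Chebyshev's inequality gives $\E[\phi(|Y'_u|+2)\mid\mathcal F_{u-1}]\ge\frac34\phi(\theta'_u)$. The noise assumption gives $\E[e^{\alpha\eta_u^2}\mid\mathcal F_{u-1}]\le(1-2\alpha)^{-1/2}$. Since $\{u\le\tau\}\in\mathcal F_{u-1}$,
\[
\E\sum_{u=2}^\tau\phi(\theta'_u)\exp\Bigl(\alpha\sum_{j=u}^{u+K-1}\eta_j^2\Bigr)\le\tfrac43(1-2\alpha)^{-K/2}(T\log T+T).
\]
With probability $1-o(1)$, every summand is therefore at most $T\log^2T$ and \eqref{eq:fallback} holds. We work on this event.

Call $t$ \emph{quiet} if $K<t\le\tau$ and $|Y'_{t-j}|\le b$ for $0\le j<K$. This is observable at time $t$. For quiet $t$, put $z_j=|\eta_{t-j}|$, which differs from $|\theta'_{t-j}|$ by at most $b$. For $0\le j<K$,
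\[
\log\phi(\theta'_{t-j})+\alpha\sum_{i=0}^jz_i^2\le\log T+2\log\log T .
\]
The first term is less than $\log T$ for large $T$. Otherwise we would have $z_j^2=O(\log\log T)$, and hence $|\theta'_{t-j}|=o(\sqrt{\log T})$, a contradiction. So the first term equals $\alpha(\theta'_{t-j})^2/\sigma^2=\alpha z_j^2/\sigma^2+o(\log T)$. For a deterministic $\Lambda=(1+o(1))\alpha^{-1}\log T$, it follows that
\begin{equation}\label{eq:constraints}
\frac{z_j^2}{\sigma^2}+\sum_{i=0}^jz_i^2\le\Lambda .
\end{equation}
If we set $z_j=0$ for $j\ge K$, this holds for all $j\ge0$.

Let $q=\gamma/\gamma_*<1$. Multiply \eqref{eq:constraints} by $(1-q)q^j$ and sum over $j$. Using $\sigma^{-2}=\gamma_*^2/(1-\gamma_*^2)$, we obtain
\[
\sum_jq^jz_j^2\le\frac{\Lambda}{1+(1-q)/\sigma^2}=\Lambda\,\frac{1-\gamma_*^2}{1-\gamma_*\gamma}.
\]
By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_j\gamma^jz_j\Bigr)^2\le\sum_jq^jz_j^2\sum_j(\gamma_*\gamma)^j\le\Lambda\,\frac{1-\gamma_*^2}{(1-\gamma_*\gamma)^2}=\kappa^2v\Lambda .
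\]
We have $|S_t|\le\sum_{j<K}\gamma^jz_j+\gamma^K|S_{t-K}|$. Together with \eqref{eq:fallback}, this shows that
\[
r_t=s_t\bigl(\kappa\sqrt\Lambda+2\gamma^K\sqrt{\log T}\bigr)
\]
covers the error at every quiet time.

Under $\PP_{\theta,\sigma}$, the condition $\alpha<1/2$ bounds $\E[\phi(|Y'_u|+2)\mid\eta_1]$ by a finite function of $\eta_1$, uniformly in $u$ and $T$. With probability tending to one, $\tau=T$ and all but $o(T)$ times are quiet. Taking $\alpha$ close to $1/2$ and $K$ large shows that $\kappa s\sqrt{2\log T}$ is sufficient. \qed

\end{document}
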